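# Slow Convergence of Pseudocontractive Updates in Finite Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Every pseudocontractive (averaged) iteration on $\mathbb R^n$ with a fixed point has error $\|x^N-Tx^N\|^2=o(1/N)$. The known examples showing that the exponent is best possible either change the operator with $N$ or use infinitely many dimensions. We show that a single operator on $\mathbb R^n$ cannot sustain this rate, with no regularity assumption. For $1<p<3/2$, the iterations at which the error is at least $N^{-p}$ fill at most a fraction $\lfloor n/2\rfloor/\kappa(p)$ of the $\log\log N$ axis, where $\kappa$ is explicit and tends to infinity as $p\downarrow1$. The bound is sharp in every odd dimension for $p\le1.48$. Consequently, for $n=2K+1\ge9$, the infimum of the exponents $p$ for which the error can stay above $N^{-p}$ is exactly the root of
$$(K-1)^{K-1}p^K=K^K(2-p).$$
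For general $n$ this infimum is $1+(2+o(1))(\log n)/n$.

## 1 Introduction

Gallagher and Tu (2014) observed that many convex optimization methods have pseudocontractive updates, and they proved one rate, $o(1/N)$, for all such methods on $\mathbb R^n$. A method applied to a given problem iterates one operator in one dimension. We ask how slowly such an iteration can actually converge.

Our contributions are these: (1) we bound the proportion of time scales on which a pseudocontractive iteration in $\mathbb R^n$ can be slow (Theorem 2); (2) we construct iterations showing that the bound is sharp in odd dimensions (Theorem 1); (3) we deduce the critical exponent for power-law convergence in $\mathbb R^n$, exactly for odd $n\ge9$ and up to $o(1/n)$ for all $n$ (Corollary 1).

The mechanism is as follows. An iteration can be slow only by rotating, and a rotation through an angle $\omega$ per step dies out after about $\omega^{-2}$ steps. Lasting slowness therefore requires a succession of frequencies. Different frequencies must use nearly orthogonal planes, even at widely separated times, unless the later rotation has a very small radius. There is room in $\mathbb R^n$ for only $\lfloor n/2\rfloor$ such planes.

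### 1.1 Related Work

The rate $O(1/N)$ for resolvents goes back to Brézis and Lions (1978). The improvement to $o(1/N)$ appears in Gallagher and Tu (2014) and in Davis and Yin (2016). Combettes and Madariaga (2026) extend it to random iterations, and Bravo and Cominetti (2018) give sharp bounds in normed spaces. None of these bounds uses the dimension.

Davis and Yin (2016) also give, for every $p>1$, a Douglas–Rachford iteration whose error is at least $(N+1)^{-p}$ for all $N$; however, it acts on an infinite direct sum of planes. Gu and Yang (2020) find the exact worst case for firmly nonexpansive operators at a prescribed $N$. It is attained in the plane, but by an operator that depends on $N$.

Faster rates are known under further hypotheses, such as Hölder regularity (Borwein, Li and Tam, 2017), and for modified iterations (Kim, 2021; Lieder, 2021). We know of no earlier improvement of the exponent that uses only finite dimensionality when $n\ge2$.

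Several of our tools are classical. The monotonicity behind Lemma 1(b) is used in nonlinear ergodic theory (Brézis and Browder, 1976). Lemma 2 uses a Littlewood–Paley decomposition, and Lemma 3 uses a discrete form of the spectral-gap inequality of Bohr (1935). Prescribing an orbit and then extending it to an operator is also a known device; see Bauschke and Tung (2026) for a recent prescribed orbit in infinite dimension.

### 1.2 Preliminaries

Every operator $T:\mathbb R^n\to\mathbb R^n$ that we iterate has a fixed point $x^\star$. We write $x^{k+1}=Tx^k$, $G=I-T$ and $r_k=\|Gx^k\|$. For a sequence $f$ indexed by $\mathbb Z$, we put $\Delta f(k)=f(k+1)-f(k)$ and $\|f\|_1=\sum_k\|f(k)\|$. The letters $c,C$ denote positive constants that may change from line to line.

We use the theorem of Kirszbraun (1934): a Lipschitz map from a subset of $\mathbb R^n$ to $\mathbb R^n$ extends to all of $\mathbb R^n$ with the same Lipschitz constant.

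## 2 Operators and Rates

**Definition 1.** For $\nu>0$, an operator $T$ is *$\nu$-pseudocontractive* when, for all $x,y$,
$$\|Tx-Ty\|^2\le\|x-y\|^2-\nu\|Gx-Gy\|^2.\tag{1}$$

**Definition 2.** The *$p$-slow set* of an iteration is $S_p=\{N\ge2: r_N^2\ge N^{-p}\}$.

**Definition 3.** The *weight* and *upper density* of a set $S\subset\{2,3,\dots\}$ are
$$w(S)=\sum_{N\in S}\big(\log\log(N+1)-\log\log N\big),\qquad 
\overline d(S)=\limsup_{M\to\infty}\frac{w(S\cap[2,M))}{\log\log M}.$$
Thus every range $[M,M^2)$ has the same weight.

**Definition 4.** The *critical exponent* $p_n$ is the infimum of the $p$ for which some pseudocontractive iteration on $\mathbb R^n$ has $N\in S_p$ for all large $N$.

**Definition 5.** For $1<p<3/2$, let $\kappa(p)$ be the largest real $\kappa$ such that
$$q^{\kappa-1}(p-q)\le2-p\quad\text{for all }q\in[1,p].\tag{2}$$
For an integer $K\ge3$, let $\pi_K$ be the unique root in $(1,2)$ of $(K-1)^{K-1}p^K=K^K(2-p)$.

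### 2.1 Slow Convergence: Constructions and a Matching Bound

**Theorem 1** (details in Section 3). *Let $n=2K+1\ge3$ and $\nu>0$.*

*a) If $1<p\le\pi_4$ and $d<\min\{1,K/\kappa(p)\}$, some $\nu$-pseudocontractive iteration on $\mathbb R^n$ has $\overline d(S_p)\ge d$.*

*b) If $K\ge4$ and $\pi_K<p\le2$, some such iteration satisfies $N^{-p}\le r_N^2\le CN^{-p}$ for all large $N$. For $K=2,3$ the same holds when $2^{K/(2K-1)}<p\le2$.*

**Theorem 2** (details in Section 4). *Let $n\ge2$, $K=\lfloor n/2\rfloor$ and $1<p<3/2$. Every pseudocontractive iteration on $\mathbb R^n$ satisfies*
$$\overline d(S_p)\le K/\kappa(p).$$
*More precisely, given $\nu,D>0$ and an integer $L\ge2$, there is $M_0$ such that*
$$w\big(S_p\cap[M,M^L)\big)\le\frac K{\kappa(p)}\log L+K\tag{3}$$
*for all integers $M\ge M_0$, all $\nu$-pseudocontractive $T$, and all $x^0$ with $\|x^0-x^\star\|\le D$.*

The whole range $[M,M^L)$ has weight $\log L$. So if $\kappa(p)>K$ and $L$ is large enough in terms of $n$ and $p$, every such range with $M\ge M_0$ contains an $N$ with $r_N^2<N^{-p}$.

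**Corollary 1.** *For $K\ge4$ we have $p_{2K+1}=\pi_K$ and $\pi_{K+1}\le p_{2K+2}\le\pi_K$. In particular,*
$$p_n=1+\frac{2\log(n/2)+2+o(1)}{n}.$$

| $n$ | 9 | 11 | 21 | 101 | 1001 |
|---|---|---|---|---|---|
| $p_n$ (rounded) | 1.486 | 1.459 | 1.330 | 1.101 | 1.015 |

The corollary follows from the two theorems, Proposition 1 below, and the inequality $p_{n+1}\le p_n$. That inequality holds because $T$ can be extended by the identity on an extra coordinate.

### 2.2 Relationships

Put $\alpha=1/(1+\nu)$ and write $T=(1-\alpha)I+\alpha F$. For each pair $x,y$, expanding squares shows that (1) is equivalent to $\|Fx-Fy\|\le\|x-y\|$. By Kirszbraun's theorem, a map satisfying (1) on a subset therefore extends to a $\nu$-pseudocontractive operator on $\mathbb R^n$.

The constants of Definition 5 are related as follows.

**Proposition 1.**

*a) $\pi_3=3/2$, and $\pi_K<3/2$ for $K\ge4$.*

*b) Let $1<p<3/2$. If $p\le\pi_K$ then $\kappa(p)\ge K$, with strict inequality if $p<\pi_K$. In particular $\kappa(p)>3$, and $\kappa(p)\to\infty$ as $p\downarrow1$.*

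*c) For $\kappa=\kappa(p)$ there is $q\in(1,p)$ with $q^{\kappa-1}(p-q)=2-p$ and $pq^{\kappa-1}=\kappa(2-p)$.*

*d) $\pi_K=1+(\log K+1+o(1))/K$.*

*Proof.* For real $k>1$, the only critical point of $q^{k-1}(p-q)$ on $q>0$ is its maximum, at $q=p(k-1)/k$. The maximum value is $(k-1)^{k-1}p^k/k^k$.

Substitution gives $\pi_3=3/2$. For $p=3/2$ and $k\ge4$, the function equals $2-p$ at $q=1$ and has positive derivative there. This proves (a). Part (b) follows from the maximum value and continuity in $k$.

At $\kappa=\kappa(p)$, equality holds in (2) for some $q$. This $q$ is interior, because $p-1<2-p$. Hence $p-q=p/\kappa$, which gives (c).

Taking logarithms in the equation for $\pi_K$ gives first $\pi_K\to1$ and then $K\log\pi_K=\log K+1+o(1)$. This proves (d). $\square$

## 3 Updates that Converge Slowly

### 3.1 Isolated Slow Iterations

We first show that no bound better than $o(1/N)$ can hold at all large $N$. This is why Theorem 2 concerns a proportion of the iterations.

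**Proposition 2.** *Let $\nu>0$ and $\varepsilon_N\to0$. Some $\nu$-pseudocontractive iteration on $\mathbb R^2$ has $r_N^2\ge\varepsilon_N/N$ for infinitely many $N$.*

*Proof.* We may increase $\nu$, so assume $\alpha\le1/4$. Identify $\mathbb R^2$ with $\mathbb C$ and take $x^0=1$. If $F$ is nonexpansive and $F0=0$, then $|Tx|\ge|x|/2$.

Suppose $F$ is a strict contraction with $F0=0$, and let $P$ be a finite initial segment of the orbit. Choose $\rho>0$ with $|Fx|+2\rho<|x|$ for $x\in P$. Keep $F$ on $P$, and redefine it on the disc $|x|\le\rho$ as multiplication by $(1-\omega^2)e^{i\omega}$, with $\omega>0$ small. The resulting map is a strict contraction, and we extend it as one to $\mathbb C$.

The new orbit begins with $P$ and tends to $0$. It enters the disc at a point of modulus at least $\rho/2$. From then on each step multiplies it by a number $\zeta$ with $1-\omega^2\le|\zeta|<1$ and $|1-\zeta|\ge\alpha\omega/2$. After $\lceil\omega^{-2}\rceil$ further steps we reach an index $N\ge\omega^{-2}$ with $Nr_N^2\ge c\alpha^2\rho^2$. Since $\rho$ does not depend on $\omega$, this exceeds $\varepsilon_N$ when $\omega$ is small.

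Enlarge $P$ to include $x^N$ and repeat. The values retained at all stages, together with $0\mapsto0$, form a nonexpansive map, which we extend once more. $\square$

### 3.2 A Relay of Rotations

To be slow on long ranges, we let $K$ planes take turns in carrying a rotation. One further coordinate decays very slowly, and its contraction pays for starting and stopping the rotations.

**Proposition 3.** *Let $K\ge1$, $\nu>0$, $1<q<p\le2$ and $Q\ge q$. Put $\beta=Q^K/q$, and suppose that*
$$\beta(p-q)>2-p,\qquad p\beta>2.\tag{4}$$
*Then there are $s_0>1$ and a $\nu$-pseudocontractive iteration on $\mathbb R^{2K+1}$ such that $r_N^2\le CN^{-p}$ for all $N\ge1$, and $r_N^2\ge N^{-p}$ for $N\in[s_j,s_j^q]$, $j\ge K$. Here $s_j=s_0^{Q^j}$.*

*Proof.* **The curve.** Choose $\gamma\in(0,1)$ with
$$2\gamma\le(p-q)/q,\qquad 2+2\gamma\le p\beta,\qquad 2+4\gamma\le p+\beta(p-q).\tag{5}$$
Put $t_j=s_j^q$, $\omega_j=t_j^{-1/2}$ and $t_*=1+2\nu$. Then $s_{j+K}=t_j^\beta$, and $\beta>1$ by (4). Take $s_0\ge t_*$ so large that $s_{j+K}\ge16t_j$ for all $j$.

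Let $\theta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For $j\ge K$ define
$$m_j(t)=\omega_j^{-1}(t+s_j)^{-p/2},\qquad 
h_j(t)=\theta\Big(\frac t{8t_{j-K}}\Big)\Big(1-\theta\Big(\frac t{2t_j}\Big)\Big)m_j(t),$$
$$\rho_j(t)=h_j(t)e^{-\nu\omega_j^2t},\qquad z_j(t)=\rho_j(t)e^{i\omega_jt}.$$
The function $z_j$ vanishes outside $(8t_{j-K},4t_j)$. For $1\le t\le4t_j$ and $a=0,1,2$ we have
$$\omega_j^2\le\frac4t,\qquad m_j(t)\le s_j^{-(p-q)/2}\le Ct^{-\gamma},\qquad 
|h_j^{(a)}(t)|+|\rho_j^{(a)}(t)|\le Cm_j(t)t^{-a},\tag{6}$$
with $C$ independent of $j$. For $1\le l\le K$ let $Z_l=\sum_{j\equiv l\ (\mathrm{mod}\ K)}z_j$. With a constant $B$ to be chosen, set
$$X(t)=\big(Bt^{-\gamma},Z_1(t),\dots,Z_K(t)\big)\in\mathbb R\times\mathbb C^K=\mathbb R^{2K+1}.$$
Inner products in this proof are real.

Fix $t_*\le t<u$. Write $[f]=f(u)-f(t)$, $\delta=\min\{1,(u-t)/t\}$, and
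$$\mathcal E(f)=2\langle[f'],[f]\rangle+\nu\|[f']\|^2.$$
We shall prove that $\mathcal E(X)\le0$ when $B$ is large.

**The first coordinate.** For $f(t)=t^{-\gamma}$, the increments $[f']$ and $[f]$ have opposite signs, and $|[f']|\le(2/t)|[f]|$. Since $t\ge2\nu$,
$$\mathcal E(f)\le-|[f']|\,|[f]|\le-c\,t^{-1-2\gamma}\delta^2.$$
It therefore suffices to prove, for each $Z=Z_l$, that
$$\mathcal E(Z)\le Ct^{-1-2\gamma}\delta^2.\tag{7}$$

**The case $u\le2t$.** At most one summand of $Z$ is not identically zero on $[t,u]$. If there is one, call it $z_j$; then $t<4t_j$. Drop the index $j$ from $\rho,h,m,\omega$, and put
$$\eta=1-\cos\omega(u-t)\le\omega^2t^2\delta^2/2.$$
For real functions $a,b$,
$$\langle[ae^{i\omega\cdot}],[be^{i\omega\cdot}]\rangle=[a][b]+\eta\big(a(t)b(u)+a(u)b(t)\big).$$
Since $Z'=\rho'e^{i\omega\cdot}+i\omega Z$, it follows that
$$\begin{aligned}
\mathcal E(Z)\le{}&2[\rho][\rho']+2\nu[\rho']^2+2\nu\omega^2[\rho]^2+4\nu\eta\rho'(t)\rho'(u)\\
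&+2\eta\big(\rho'(t)\rho(u)+\rho(t)\rho'(u)+2\nu\omega^2\rho(t)\rho(u)\big).
\end{aligned}$$
By (6), the first line is at most $Cm(t)^2\delta^2/t\le Ct^{-1-2\gamma}\delta^2$. The second line equals
$$2\eta e^{-\nu\omega^2(t+u)}\big(h'(t)h(u)+h(t)h'(u)\big).$$
This is nonpositive if $t\ge16t_{j-K}$, because $h$ is nonincreasing from there on. If $t<16t_{j-K}$, it is at most
$$Ct\delta^2\omega^2m(t)^2\le Ct\delta^2s_j^{-p}=Ct\delta^2t_{j-K}^{-p\beta}\le Ct^{1-p\beta}\delta^2.$$
Now (5) gives (7).

**The case $u>2t$.** Here $\delta=1$. At any time $s$, (6) gives $|Z(s)|\le Cs^{-\gamma}$ and $|Z'(s)|^2\le Cs^{-1-2\gamma}$. On the support of a summand $z_j$, it also gives $Z'(s)=i\omega_jZ(s)+O(s^{-1-\gamma})$.

If $t$ and $u$ lie in the supports of the summands $z_j$ and $z_k$ respectively, we obtain
$$\mathcal E(Z)\le Ct^{-1-2\gamma}+2|\omega_j-\omega_k|\,|Z(t)|\,|Z(u)|.$$
The last term is absent if $k=j$, or if either time lies in no support. Otherwise $k\ge j+K$, and
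$$\omega_j|Z(t)|\le t^{-p/2},\qquad |Z(u)|\le s_k^{-(p-q)/2}\le t_j^{-\beta(p-q)/2}\le Ct^{-\beta(p-q)/2}.$$
Again (5) gives (7).

**The iteration.** Put $x^N=X(N+t_*)$ and $Tx^N=x^{N+1}$. These points are distinct, since their first coordinates are. Integrate $\mathcal E(X)\le0$ over the pairs $(t+s,u+s)$, $0\le s\le1$, and apply Jensen's inequality to the squared term. The result is (1) for any two points of the orbit. Extend $T$ as in Section 2.2. Since $x^N\to0$, the origin is a fixed point.

By (6) and $p\le2$ we have $\|X'(t)\|\le Ct^{-p/2}$, which gives the upper bound on $r_N$. If $N\in[s_j,t_j]$, then $t=N+t_*$ lies in $[s_j,2t_j]$, where $h_j=m_j$. Hence
$$r_N\ge|z_j(t+1)-z_j(t)|\ge\rho_j(t)\sin\omega_j\ge cN^{-p/2}.$$
Multiplying $X$ by a constant makes $c=1$. $\square$

*Proof of Theorem 1.* For (a), put $\kappa=\kappa(p)\ge4$ and take $q$ from Proposition 1(c). Since $\kappa(2-p)>2$, condition (4) holds for every $Q\ge q$ with $Q^K>q^\kappa$. The ranges $[s_j,s_j^q]$ have density $\log q/\log Q$, which can be made arbitrarily close to $\min\{1,K/\kappa\}$.

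For (b), take $Q=q$, so that the ranges cover all large $N$ and $\beta=q^{K-1}$. If $K\ge4$, let $q=\pi_K(K-1)/K$. Then
$$\beta(\pi_K-q)=2-\pi_K,\qquad \pi_K\beta=K(2-\pi_K)>2.$$
Hence $q>1$, and (4) holds for $p>\pi_K$. If $K=2,3$, let $q=2^{1/(2K-1)}$. For $p>q^K$ we get $p\beta>2$ and $\beta(p-q)>2-q^K>2-p$. $\square$

### 3.3 Alternating Direction Method of Multipliers

These examples occur in convex optimization. In operator form, the basic ADMM (Douglas–Rachford) update is $\frac12I+\frac12R_gR_f$, where $R_f=2\,\mathrm{prox}_f-I$. The next statement is a form of the representation of monotone operators by convex functions due to Fitzpatrick (1988).

**Proposition 4.** *Every $1$-pseudocontractive $T$ on $\mathbb R^n$ is the restriction to $\mathbb R^n\times\{0\}$ of such an update on $\mathbb R^{2n}$, with $f,g$ closed, proper and convex.*

*Proof.* With the nonexpansive map $F=2T-I$, put
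$$a(x)=\tfrac12(x,Fx),\qquad b(x)=\tfrac12(x,-Fx),\qquad\phi(x)=\tfrac18\big(\|x\|^2-\|Fx\|^2\big).$$
Then
$$\phi(y)-\phi(x)-\langle b(x),a(y)-a(x)\rangle=\tfrac18\big(\|y-x\|^2-\|Fy-Fx\|^2\big)\ge0.$$
Thus $f(z)=\sup_x\{\phi(x)+\langle b(x),z-a(x)\rangle\}$ satisfies $b(x)\in\partial f(a(x))$. It follows that $\mathrm{prox}_f(x,0)=a(x)$ and $R_f(x,0)=(0,Fx)$. If $g$ is the indicator function of the diagonal, then $R_g$ exchanges the two factors, so $R_gR_f(x,0)=(Fx,0)$. $\square$

The critical exponent for these updates on $\mathbb R^n$ therefore lies between $p_n$ and $p_{\lfloor n/2\rfloor}$. It too is $1+\Theta((\log n)/n)$.

## 4 Convergence Rate of Pseudocontractive Updates in $\mathbb R^n$

Let $T$ be $\nu$-pseudocontractive. Translate so that $x^\star=0$, and suppose $\|x^0\|\le D$. Put $x^k=0$ for $k<0$ and $v=\Delta x$, so that $\|v(k)\|=r_k$ for $k\ge0$. Constants in this section depend only on $\nu$ and $D$. On $\mathbb C^n$ we use the Hermitian inner product.

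**Lemma 1.**

*a) The sequence $r_k$ is nonincreasing, and $\sum_{k\ge t}\|\Delta v(k)\|^2\le r_t^2/\nu$ for $t\ge0$.*

*b) For every $\sigma\in\mathbb Z$, the sequence $k\mapsto\langle x^k,x^{k+\sigma}\rangle$ has total variation at most $4D^2$.*

*Proof.* Inequality (1) at $x^k,x^{k+1}$ reads $r_{k+1}^2\le r_k^2-\nu\|\Delta v(k)\|^2$. This is Lemma 1 of Gallagher and Tu (2014), and summing it gives (a).

For (b), we may assume $\sigma\ge0$. For $k\ge0$, the three sequences $\|x^k\|^2$, $\|x^{k+\sigma}\|^2$ and $\|x^{k+\sigma}-x^k\|^2$ are nonincreasing. They are bounded by $D^2$, $D^2$ and $4D^2$. Polarization bounds the variation on $k\ge0$ by $3D^2$, and the jump at $k=0$ adds at most $D^2$. $\square$

We now separate $v$ into frequency bands. Fix a smooth even real function $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Let
$$\psi(\xi)=\big(\chi(\xi)-\chi(2\xi)\big)\mathbf 1_{\xi>0}.$$
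For $0<\omega\le1/2$, let $\chi_\omega$ and $\psi_\omega$ be the kernels on $\mathbb Z$ whose Fourier transforms on $[-\pi,\pi]$ are $\chi(\xi/\omega)$ and $\psi(\xi/\omega)$. Their standard estimates are in Lemma 5 of the Appendix. The sequence
$$y_\omega=\psi_\omega*v=(\Delta\psi_\omega)*x$$
takes values in $\mathbb C^n$ and has frequencies in the band $[\omega/2,2\omega]$. Its conjugate has frequencies in $[-2\omega,-\omega/2]$.

The next lemma shows that a large error forces a rotation.

**Lemma 2.** *If $N$ is large enough in terms of $\nu,D$, and $r_N\ge1/N$, then there are an integer $t$ and a frequency $\omega$ with*
$$Ne^{-C\sqrt{\log N}}\le t\le N,\qquad 
\frac{r_N}C\le\omega\le\frac{e^{C\sqrt{\log N}}}{\sqrt N},\qquad 
\frac1t\sum_{k=t}^{2t-1}\|y_\omega(k)\|\ge\frac{r_N}{C\log N}.$$

*Proof.* Consider the $\lceil\sqrt{\log N}\rceil$ largest $i$ with $4^i\le N$. The product of the corresponding ratios $r_{4^{i-1}}/r_{4^i}$ is at most $2DN$. So one of them is at most $e^{C\sqrt{\log N}}$. For that $i$, put
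$$t=4^i/2,\qquad r=r_{2t}\ge r_N,\qquad\omega_+=\frac{H\,r_{t/2}}{r\sqrt t},$$
where $H\ge1$ is a constant chosen below. Write $\mathcal A(f)$ for the average of $\|f(k)\|$ over $t\le k<2t$. Then $\mathcal A(v)\ge r$.

Apply Lemma 5(b) to $v$, and separate the indices in $[t/2,3t)$ from the rest. By Cauchy–Schwarz, Lemma 1(a) and $\omega_+\ge t^{-1/2}$,
$$\mathcal A(v-\chi_{\omega_+}*v)\le\frac C{\omega_+t}\sum_{t/2\le k<3t}\|\Delta v(k)\|+C\omega_+^{-6}t^{-5}\le\frac{Cr}H+\frac C{t^2}.$$
For suitable $H$ and large $N$, this is at most $r/3$.

By Lemma 5(a), $\|(\chi_\omega*v)(k)\|=\|((\Delta\chi_\omega)*x)(k)\|\le C_1\omega$. Let $m\ge0$ be least such that $\omega_-=2^{-m}\omega_+$ satisfies $C_1\omega_-\le r/3$. Then $m\le C\log N$. The sequence
$$\chi_{\omega_+}*v-\chi_{\omega_-}*v=2\,\mathrm{Re}\sum_{l=0}^{m-1}y_{2^{-l}\omega_+}$$
has $\mathcal A\ge r/3$. Hence $m\ge1$, and some $\omega=2^{-l}\omega_+$ with $l<m$ has $\mathcal A(y_\omega)\ge r/(6m)$. By the minimality of $m$, we have $\omega>r/(3C_1)$. $\square$

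Rotations in different bands are nearly orthogonal, whatever the time lag between them.

**Lemma 3.** *Let $y$ be $y_\omega$ or its conjugate, and let $y'$ be $y_{\omega'}$ or its conjugate. Suppose that their bands have opposite signs, or that one of $\omega,\omega'$ is at least eight times the other. Then, for every $\sigma\in\mathbb Z$,*
$$\sum_{k\in\mathbb Z}|\langle y(k),y'(k+\sigma)\rangle|\le C\min\{\omega,\omega'\}.$$

*Proof.* Write $y=g*x$ and $y'=g'*x$, where $\|g\|_1\le C\omega$ and $\|g'\|_1\le C\omega'$. Put
$$f(k)=\langle y(k),y'(k+\sigma)\rangle=\sum_{i,j}g(i)\overline{g'(j)}\,\langle x^{k-i},x^{k+\sigma-j}\rangle.$$
Lemma 1(b) gives $\|\Delta f\|_1\le C\omega\omega'$.

Let $\Omega=\max\{\omega,\omega'\}$. The difference of the two bands lies in $\{\xi:\Omega/4\le|\xi|\le2\}$, so $\chi_{\Omega/8}*f=0$. For finitely supported $x$ this identity follows from Fourier transforms. It extends to bounded $x$ by truncation and dominated convergence. Lemma 5(b) now gives $\|f\|_1\le C\omega\omega'/\Omega$. $\square$

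The following covering lemma is the source of the constant $\kappa(p)$. Let $\mu$ be the measure $d\tau/\tau$ on $(0,\infty)$.

**Lemma 4.** *Let $1<p<3/2$, let $K\ge1$, and let $E\subset[1,L]$ be measurable. For each $\tau\in E$, suppose we are given $\lambda(\tau)\in[\tau,p\tau]$, and put*
$$J(\tau)=\big(p\tau-\lambda(\tau),\,(2-p)\tau\big).$$
*Suppose that no $K+1$ of these intervals with distinct values of $\lambda$ have a common point. Then*
$$\mu(E)<\frac K{\kappa(p)}\log L+K.$$

*Proof.* Each $J(\tau)$ is nonempty, since $p-1<2-p$. For each value $\ell$ of $\lambda$, let $U_\ell$ be the union of the $J(\tau)$ with $\lambda(\tau)=\ell$. Every point lies in at most $K$ of these open sets. Each of them contains a rational number, so there are only countably many.

Let $I$ be a connected component of some $U_\ell$. Let $\tau_-$ and $\tau_+$ be the infimum and supremum of the $\tau$ with $\lambda(\tau)=\ell$ and $J(\tau)\subset I$. Then
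$$I=\big(p\tau_--\ell,\,(2-p)\tau_+\big),\qquad\tau_+\le\ell\le p\tau_-.$$
Put $q_I=\tau_+/\tau_-\in[1,p]$. By (2),
$$\mu(I)\ge\log\frac{(2-p)q_I}{p-q_I}\ge\kappa(p)\log q_I,\tag{8}$$
where the middle term is infinite if $q_I=p$. The intervals $[\tau_-,\tau_+]$ cover $E$. Hence $\mu(E)\le\sum_I\log q_I$, the sum being over all components of all the $U_\ell$.

Every $I$ has its right endpoint in $(1/2,L)$. At most $K$ components contain $1/2$, and each of these contributes at most $\log p$. The others lie in $(1/2,L)$, so their measures sum to at most $K\log(2L)$. By (8),
$$\mu(E)\le K\log p+\frac K{\kappa(p)}\log(2L).$$
Finally, $\log p+(\log2)/\kappa(p)<1$. $\square$

*Proof of Theorem 2.* It is enough to prove (3). The density bound then follows by summing over the ranges $[2^{L^j},2^{L^{j+1}})$ and letting $L\to\infty$.

**Passing to exponents.** Suppose that (3) fails for a sequence of iterations indexed by $i$, with integers $M_i\to\infty$. For the $i$th iteration, define
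$$b_i(\tau)=\min\Big\{2L,\ -\frac{\log r^2_{\lfloor M_i^\tau\rfloor}}{\log M_i}\Big\},\qquad1\le\tau\le L.$$
These functions are nondecreasing and uniformly bounded. By Helly's selection theorem, we may assume that they converge pointwise to a function $b$. Let $E=\{\tau:b(\tau)\le p\tau\}$.

The left side of (3) equals $\mu\{\tau\in[1,L):\lfloor M_i^\tau\rfloor\in S_p\}$. A point that lies in infinitely many of these sets lies in $E$. Fatou's lemma therefore gives
$$\mu(E)\ge\frac K{\kappa(p)}\log L+K.\tag{9}$$

For $\tau\in E$ and large $i$, apply Lemma 2 with $N=\lfloor M_i^\tau\rfloor$. We obtain $t=t_i(\tau)$ and $\omega=\omega_i(\tau)$ with
$$t=M_i^{\tau+o(1)},\qquad\omega=M_i^{-\lambda_i(\tau)/2},\qquad 
s:=\frac1t\sum_{k=t}^{2t-1}\|y_\omega(k)\|\ge M_i^{-p\tau/2-o(1)}.\tag{10}$$
The second equation defines $\lambda_i(\tau)$; for the remaining $i$, put $\lambda_i(\tau)=\tau$. For each $\tau$, the sequence $\lambda_i(\tau)$ is bounded and its limit points lie in $[\tau,p\tau]$.

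By Tychonoff's theorem, the functions $\lambda_i$ have a cluster point $\lambda$ in the product topology. Thus $\lambda(\tau)\in[\tau,p\tau]$, and on any given finite subset of $E$ some subsequence of $\lambda_i$ converges to $\lambda$.

By (9) and Lemma 4, there are $\tau_0,\dots,\tau_K\in E$ with distinct values of $\lambda$ whose intervals $J(\tau_0),\dots,J(\tau_K)$ have a common point. Pass to a subsequence along which $\lambda_i\to\lambda$ at these $K+1$ points.

**Producing too many independent vectors.** Each $\tau_a$ supplies two sequences, $y_{\omega_i(\tau_a)}$ and its conjugate, with the time window $[t_i(\tau_a),2t_i(\tau_a))$. Since the values $\lambda(\tau_a)$ are distinct, Lemma 3 applies to any two of these $2K+2$ sequences once $i$ is large.

For each sequence $y$, independently, choose $k$ in its window with probability proportional to $\|y(k)\|$. Put $u=y(k)/\|y(k)\|$. Consider two of the sequences, distinguished by a prime and labelled so that $t\le t'$. At most $2t'$ different lags occur between their windows. By Lemma 3,
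$$\mathbb E|\langle u,u'\rangle|
=\frac1{ts\,t's'}\sum_{k=t}^{2t-1}\sum_{k'=t'}^{2t'-1}|\langle y(k),y'(k')\rangle|
\le\frac{C\omega'}{tss'}.$$
By (10), the right side is at most
$$M_i^{\frac12\left[(p\tau'-\lambda(\tau'))-(2-p)\tau\right]+o(1)}.$$
The bracket is the left endpoint of $J(\tau')$ minus the right endpoint of $J(\tau)$. It is negative, because these open intervals intersect. So all the expectations tend to zero.

For large $i$, some choice of indices therefore gives $2K+2$ unit vectors in $\mathbb C^n$ whose Gram matrix is strictly diagonally dominant. These vectors are linearly independent, which is impossible since $2K+2>n$. $\square$

## 5 Discussion

The results give a two-part answer to the question of whether $o(1/N)$ is the true rate on $\mathbb R^n$. At isolated iterations it cannot be improved, even in the plane. As a lasting rate it is impossible in every finite dimension. An error of order $N^{-1-\varepsilon}$ at all large $N$ requires, and is attained in, dimension $(2+o(1))\varepsilon^{-1}\log(1/\varepsilon)$ as $\varepsilon\downarrow0$. Theorem 2 uses only pseudocontractivity and a fixed point, so it also covers methods built from pseudocontractive updates by composition and convex combination.

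Some questions remain open. In even dimensions we locate $p_n$ only between two consecutive roots. For $2\le n\le7$, Theorem 2 gives $p_n\ge3/2$, while Theorem 1 gives $p_5\le2^{2/3}$ and $p_7\le2^{3/5}<1.516$; we have not determined these values. Finally, the threshold $M_0$ in (3) comes from compactness, and we give no explicit bound for it.

## A Appendix

We record the standard kernel estimates used in Section 4.

**Lemma 5.** *Let $0<\omega\le1/2$.*

*a) $\|\Delta\chi_\omega\|_1+\|\Delta\psi_\omega\|_1\le C\omega$.*

*b) For every bounded sequence $f$,*
$$\|f(k)-(\chi_\omega*f)(k)\|\le C\sum_{j\in\mathbb Z}(1+\omega|j|)^{-6}\|\Delta f(k+j)\|.$$
*In particular, $\|f-\chi_\omega*f\|_1\le C\omega^{-1}\|\Delta f\|_1$.*

*Proof.* We have $\chi_\omega(j)=\omega\check\chi(\omega j)$, where the inverse Fourier transform $\check\chi$ is a Schwartz function. The same holds for $\psi$. The mean value theorem gives (a).

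Moreover, $\sum_l\chi_\omega(l)=1$ and $\sum_{|l|\ge|j|}|\chi_\omega(l)|\le C(1+\omega|j|)^{-6}$. To obtain (b), write
$$f(k)-(\chi_\omega*f)(k)=\sum_l\chi_\omega(l)\big(f(k)-f(k-l)\big),$$
bound $\|f(k)-f(k-l)\|$ by $\sum_{|j|\le|l|}\|\Delta f(k+j)\|$, and exchange the sums. $\square$
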